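# On the Number of CUSUM Recursions Needed for Optimal Diagnosis of Abrupt Changes

Claude

*Autonomous unpublished manuscript*

**Abstract**—Nikiforov's algorithm detects and isolates one of $K-1$ known changes in an independent sequence with $K-1$ parallel CUSUM recursions. It is first-order optimal when false isolations are controlled at every change time and the false alarm constraint is at least as strict as the isolation constraint. We ask how many recursions this optimality requires. The increments may be any square-integrable functions that do not depend on the error levels, and the decision may be any function of time and the current CUSUM values. For hypotheses that are equidistant in Kullback–Leibler information, $K-1$ recursions are necessary, and Nikiforov's are the only choice of that size, up to scaling. For Gaussian mean changes in dimension $d$, $2d+4$ recursions suffice if false isolations are controlled only for a change at time one, while control at every change time can require exponentially many in $d$. For a scalar Gaussian mean that jumps from $0$ to one of $1,\dots,K-1$, we find the exact minimum for affine increments, which is $\log_2\log K+O(1)$. For general increments its order is $\log\log\log K$.

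**Index Terms**—Complexity lower bounds, CUSUM, Kullback–Leibler information, recursive algorithms, sequential change diagnosis.

## I. INTRODUCTION

In *change diagnosis*, the law of an observed sequence switches at an unknown time $t_0$ to one of $K-1$ alternatives. The observer must stop quickly and name the new law. Nikiforov [1] gave an asymptotically optimal solution that controls false isolations for $t_0=1$. In [2] he required this control for every $t_0$, and proposed an algorithm made of $K-1$ of Page's cumulative sum (CUSUM) recursions [3]. Its delay cannot be improved to first order [2], [4]. We study whether its *size* can be improved.

Other diagnosis algorithms use a sliding window [5], about $K^2$ recursions [6], [7], or the same $K-1$ recursions with a simpler decision rule [8]. For detection without isolation, small banks of charts have been designed that accept some loss of efficiency [9]–[11]. We know of no earlier lower bound on the number of CUSUM recursions needed for optimal diagnosis.

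We consider fixed banks of CUSUM recursions followed by an arbitrary decision rule, and we require first-order optimality over the whole range of error levels treated in [2]. We obtain a necessary condition and a closely related sufficient condition on the bank. They have three consequences.

First, the algorithm of [2] cannot be made smaller in general: for equidistant hypotheses its bank is the unique smallest one. Second, control at every change time, which is free in first-order delay, can be very expensive in recursions. For some Gaussian families in dimension $d$ it raises their number from linear to exponential in $d$. Third, large savings are possible for equally spaced scalar Gaussian means. Seven recursions with affine increments optimally diagnose $6\,526\,884$ such changes, and no more.

Section II defines the problem. Section III contains the two conditions (Theorems 1 and 2) and their consequences (Theorems 3–5). The proofs are in the appendices.

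## II. PROBLEM STATEMENT

### A. Model

Let $K\ge3$. Let $P_0,\dots,P_{K-1}$ be distinct, mutually absolutely continuous laws, with densities $p_l$ and expectations $E_l$. Put
$$z_{l,j}=\log(p_l/p_j),\qquad \rho_{l,j}=E_lz_{l,j}.$$
A *score* is a real function $f$ of one observation such that $E_if^2<\infty$ for all $i$. Scores that agree almost everywhere are identified. We assume that every $z_{l,j}$ is a score.

The observations $X_1,X_2,\dots$ are independent. Under $\mathbf P^l_{t_0}$ they have law $P_0$ for $t<t_0$ and law $P_l$ for $t\ge t_0$. Under $\mathbf P_0$ no change occurs.

### B. Criterion of Optimality

A test consists of an alarm time $N$ and a decision $\nu\in\{1,\dots,K-1\}$, made when $N<\infty$. Following [2], its delay is
$$\bar\tau=\max_{l\ge1}\ \sup_{t_0\ge1}\mathbf E^l_{t_0}(N-t_0+1\mid N\ge t_0).\tag{1}$$
The class $\mathcal K(\gamma,\beta)$ is defined by two constraints. When the test is restarted after every alarm, the mean time under $\mathbf P_0$ to the first false alarm of each type must be at least $\gamma$. In addition,
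$$\sup_{t_0\ge1}\mathbf P^j_{t_0}(\nu=l\mid N\ge t_0)\le\beta,\qquad 1\le l\ne j\le K-1.\tag{2}$$
The suprema are over those $t_0$ with $\mathbf P_0(N\ge t_0)>0$. In the larger class $\mathcal K_1(\gamma,\beta)$, constraint (2) is imposed only for $t_0=1$.

We write $x\lesssim y$ for $x\le(1+o(1))y$. As in [2], the asymptotic range is $\beta\to0$ with $\log\gamma\gtrsim\log\beta^{-1}$. In this range the least delay in either class is asymptotic to [2], [4]
$$n(\gamma,\beta)=\max\left\{\frac{\log\gamma}{\rho_{\rm d}},\frac{\log\beta^{-1}}{\rho_{\rm i}}\right\},\tag{3}$$
where $\rho_{\rm d}=\min_{l\ge1}\rho_{l,0}$ and $\rho_{\rm i}=\min_{l,j\ge1,\ l\ne j}\rho_{l,j}$. We put $\rho^*=\min(\rho_{\rm d},\rho_{\rm i})$.

### C. Banks of CUSUM Recursions

The CUSUM recursion with score $f$ is
$$g_t(f)=\big(g_{t-1}(f)+f(X_t)\big)^+,\qquad g_0(f)=0.$$
Let $S_s^t(f)=\sum_{u=s}^tf(X_u)$, with empty sums equal to zero. Then
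$$g_t(f)=\max_{1\le s\le t+1}S_s^t(f)=S_1^t(f)-\min_{0\le s\le t}S_1^s(f).\tag{4}$$

A *bank* of size $m$ is a list of scores $F=(f_1,\dots,f_m)$. Its state is $\mathbf g_t=(g_t(f_1),\dots,g_t(f_m))$. A test is *based on* $F$ if its action at time $t$ is a measurable function of $(t,\mathbf g_t,\xi)$, where $\xi$ is a random element independent of the data. This function may depend on $\gamma$ and $\beta$, but the scores may not. The algorithms of [2], [6], and [8] have this form.

The bank $F$ is *optimal* if, throughout the above range, some tests in $\mathcal K(\gamma,\beta)$ based on $F$ satisfy $\bar\tau\lesssim n(\gamma,\beta)$. Let $m^*$ be the least size of an optimal bank. Replacing $\mathcal K$ by $\mathcal K_1$ defines $\mathcal K_1$-*optimality* and the number $m_1^*$. For Gaussian families, $m^*_{\rm aff}$ is the least size of an optimal bank whose scores are affine functions of the observation.

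## III. OPTIMAL BANKS AND THEIR SIZE

### A. Necessary Condition

Let $A_l=\{a:E_lf_a\ge0\}$ index the scores with nonnegative drift under $P_l$.

**Theorem 1:** Let $1\le l\ne j\le K-1$. Suppose that, along some sequence $\beta\to0$, there are tests based on $F$ that satisfy (2) and $\mathbf E^l_1N\lesssim\log\beta^{-1}/\rho_{l,j}$. Then the following hold.

i) There are numbers $\mu_a\ge0$ such that
$$E_0\exp\Big(z_{l,j}+\sum_{a\in A_l}\mu_af_a\Big)\le1.\tag{5}$$

ii) If $\rho_{l,j}=\rho_{l,0}$, then $z_{j,0}$ is a nonnegative combination of those scores $f_a$ for which $E_lf_a=0$.

iii) Some score of $F$ has positive mean under $P_l$ or under $P_0$.

*Proof:* Appendix I.

Thus, if one of these conclusions fails, every decision rule loses at least a fixed factor greater than one for all small $\beta$.

Call a pair $l,j\ge1$ *tight* if $\rho_{l,j}=\rho^*$. For $\gamma=\beta^{-1}$, formula (3) equals $\log\beta^{-1}/\rho^*$. Hence an optimal bank satisfies i)–iii) for every tight pair.

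### B. Recursive Algorithm

Call a score $f$ *stable* if $E_0e^{\zeta f}<1$ for some $\zeta>0$.

For each $l\ge1$ and each $j\ne l$, including $j=0$, choose a *leading score* $f_*$ from the bank and coefficients $\lambda>0$ and $\alpha_a,\mu_a\ge0$. We suppress their dependence on $(l,j)$. Define
$$U=\lambda f_*-\sum_a\alpha_af_a,\qquad W=U-\sum_a\mu_af_a,\tag{6}$$
and the decision function
$$G_t(l,j)=\lambda g_t(f_*)-\sum_a(\alpha_a+\mu_a)g_t(f_a).$$
Its growth rate under $P_l$ is
$$v_{l,j}=\lambda(E_lf_*)^+-\sum_a(\alpha_a+\mu_a)(E_lf_a)^+.$$
This equals $E_lW$ if all the scores used have nonnegative mean under $P_l$.

The algorithm stops at the first $t$ for which some $l$ satisfies
$$G_t(l,0)\ge h_{\rm d}\quad\text{and}\quad G_t(l,j)\ge h_{\rm i}\ \text{ for all }j\ne0,l,\tag{7}$$
and it declares the smallest such $l$.

**Theorem 2:** Let all scores of $F$ be stable. Suppose that $E_je^W\le1$ for every pair $(l,j)$, that $v_{l,0}\ge\rho_{\rm d}$, and that $v_{l,j}\ge\rho^*$ for $j\ge1$. Then $F$ is $\mathcal K_1$-optimal. If also
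$$E_0e^U\le1\quad\text{for every pair with }j\ge1,\tag{8}$$
then $F$ is optimal. In both cases one may use the test (7) with
$$h_{\rm i}=\log\beta^{-1}+2\log n(\gamma,\beta),\qquad h_{\rm d}=\max(\log\gamma,h_{\rm i}).\tag{9}$$

*Proof:* Appendix II.

### C. Discussion

The algorithm of [2] is the case $F=(z_{1,0},\dots,z_{K-1,0})$, $U=z_{l,0}$, $W=z_{l,j}$. Its scores are stable, with $\zeta=1/2$, and $v_{l,j}=\min(\rho_{l,0},\rho_{l,j})$. Hence $m^*\le K-1$ for every family. Warner and Fellouris [7], [8] observed that the proof in [2] makes an implicit assumption about the effect of conditioning on $N\ge t_0$. Appendix II treats this conditioning directly, so we do not rely on that proof.

The two theorems match for a single pair. If (5) holds, its exponent $U$ is a stable score. Adding this one score to the bank gives a decision function that satisfies (8) and has $W=z_{l,j}$ and $v_{l,j}=\rho_{l,j}$.

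Theorem 1 is not a count of sufficient statistics. On a finite alphabet, one score with rationally independent values already records how often each letter has occurred since the recursion was last at zero. What a growing CUSUM forgets is the *order* of the observations.

Pre-change data followed by one fault can imitate another fault, as noted in [2], [7]. We exploit this by sorting a block of $P_l$ observations so that its beginning looks more like $P_0$ and its end more like $P_j$. If no recursion is driven to zero, the bank cannot see the sorting. Condition (5) is the dual form of the requirement that it see every harmful sorting of this kind.

Theorem 2 uses the convexity of $g_t(f)$ in $f$, which is evident from (4). The same geometry underlies the pruning algorithm of [12] for detection.

### D. Number of Recursions

We first show that the bank of [2] cannot be reduced in general.

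**Theorem 3:** Suppose that $\rho_{l,j}$ has the same value for all $l\ge1$ and all $j\ne l$, including $j=0$. Then $m^*=K-1$. Up to order and positive factors, $(z_{1,0},\dots,z_{K-1,0})$ is the only optimal bank of this size.

*Proof:* Appendix III.

The theorem covers, for instance, a switch among $K$ orthogonal signals of equal energy in white Gaussian noise. The next theorem separates the classes $\mathcal K_1$ and $\mathcal K$.

**Theorem 4:** Let $P_l=\mathcal N(\theta_l,I)$ on $\mathbb R^d$.

a) For every $K$ and all distinct means, $m_1^*\le2d+4$, and affine scores suffice.

b) For every $d\ge2$ there is such a family, with $K=2M+1$ and $M\ge(4/3)^{d/2}$, for which
$$m^*\ge2\sqrt{M(d-1)}-d-1,\qquad m^*_{\rm aff}\ge(1-1/d)M.$$

*Proof:* Appendix IV.

For $d=100$, the family in b) needs at most $204$ recursions in the class $\mathcal K_1$ and more than $26\,000$ in the class $\mathcal K$.

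### E. Example

Consider a scalar Gaussian mean that jumps by one of $K-1$ equally spaced positive amounts. Define
$$K_2=3,\qquad K_{m+1}=(K_m^2+1)/2.$$

**Theorem 5:** Let $P_l=\mathcal N(l,\sigma^2)$ for $l=0,\dots,K-1$. Then

a) $m_1^*\le2$;

b) $m^*_{\rm aff}=\min\{m\ge2:K_m\ge K\}=\log_2\log K+O(1)$;

c) $m^*=\Theta(\log\log\log K)$ as $K\to\infty$ with $\sigma$ fixed.

*Proof:* Appendix V.

Table I illustrates part b). For example, the four scores $x-\frac12$, $x-1$, $x-2$, $x-4$ form an optimal bank for the twelve changes $1,\dots,12$.

**TABLE I.** Largest number $K-1$ of equally spaced changes diagnosed optimally with $m$ recursions

| $m$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| Algorithm of [2] | 2 | 3 | 4 | 5 | 6 | 7 |
| Best affine bank | 2 | 4 | 12 | 84 | 3612 | 6 526 884 |

## IV. CONCLUSION

Among fixed CUSUM banks, the size $K-1$ of Nikiforov's algorithm is best possible in the worst case, although it is far from minimal for equally spaced Gaussian means. Controlling false isolations at every change time can increase the required size exponentially.

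The lower bounds concern exact first-order optimality, and those in Theorems 3–5 come from the case $\gamma=\beta^{-1}$. We have not estimated how much delay a smaller bank loses, and the loss may be small. The bounds do not cover scores that vary with the error levels, or recursions that reset one another as in [7].

## APPENDIX I
## PROOF OF THEOREM 1

Put $L=\log\beta^{-1}$, $\rho=\rho_{l,j}$, and $n=L/\rho$. Let $D(\cdot\|\cdot)$ denote Kullback–Leibler information.

We use a standard change of measure, as in [13]. Let the event $B$ be determined by $\xi$ and the first $t$ observations. Let $\Lambda_t$ be the log-likelihood ratio of these observations between laws $\mathbf Q$ and $\mathbf P$. Then
$$\mathbf Q(B)\le e^x\mathbf P(B)+\mathbf Q(\Lambda_t>x).\tag{10}$$
In each application $t=O(n)$, and $\Lambda_t$ consists of at most four blocks of i.i.d. integrable terms. By the strong law, $\Lambda_t$ equals its mean plus $o_P(n)$, uniformly in the block lengths.

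We first note that
$$\mathbf P_1^l(\nu=l)\to1,\qquad N/n\to1\ \text{ in }\mathbf P^l_1\text{-probability}.\tag{11}$$
The first claim follows from (2), since $N$ has finite mean. For the second, apply (10) with $\mathbf Q=\mathbf P_1^l$, $\mathbf P=\mathbf P_1^j$, and $x=(1-\varepsilon/2)L$. This gives $\mathbf P_1^l(N\le(1-\varepsilon)n,\ \nu=l)\to0$ for every $\varepsilon>0$. Hence $\mathbf E_1^l(1-N/n)^+\to0$. Since $\mathbf E_1^lN\lesssim n$, also $\mathbf E_1^l(N/n-1)^+\to0$.

**Lemma 1:** Let $0<\pi\le1$ and $\eta\ge0$. Let $Q,R$ be laws with $D(Q\|P_i)$ and $D(R\|P_i)$ finite for all $i$, and suppose that
$$\Delta=(1+\eta)\rho-\eta\rho_{l,0}-\pi D(Q\|P_0)-(1-\pi)D(R\|P_j)>0.\tag{12}$$
For each integer $b\ge1$ put $b_0=\lfloor\eta b\rfloor$ and $b_1=b_0+b$. Suppose that a sequence $X$ with law $\mathbf P_1^l$, a binomial$(b,\pi)$ variable $\kappa$, and a sequence $Y$ are defined on one probability space. Suppose also that $Y_t=X_t$ for $t>b_1$, and that given $\kappa=k$ the law of $Y$ is
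$$\mathbf Q_k=P_l^{\otimes b_0}\otimes Q^{\otimes k}\otimes R^{\otimes(b-k)}\otimes P_l^{\otimes\infty}.$$
Then, under the hypothesis of Theorem 1, no integer $\Gamma>1+\eta$ satisfies
$$\liminf_{b\to\infty}\Pr\big(\mathbf g^X_{\Gamma b}=\mathbf g^Y_{\Gamma b}\big)>0.\tag{13}$$
Here the superscript indicates the input sequence.

*Proof:* Suppose that (13) holds. Let $C$ exceed $D(P_l\|P_i)$, $D(Q\|P_i)$, and $D(R\|P_i)$ for all $i$. Put
$$b=\lfloor L/(2C\Gamma)\rfloor,\qquad T=\Gamma b,\qquad n'=\lfloor n+\Delta b/(4\rho)\rfloor.$$
Then $CT\le L/2$ and $T\le n/2$. Run the test on $X$ and on $Y$ with the same independent $\xi$.

The test is unlikely to stop on $Y$ by time $T$. Indeed, for a decision $i$ choose $i'\ne0,i$, and apply (10) with $\mathbf P=\mathbf P_1^{i'}$ and $x=CT$. Uniformly in $k$,
$$\mathbf Q_k(N\le T,\ \nu=i)\le e^{L/2}\beta+o(1)\to0.$$

Let $B=\{T<N\le n',\ \nu=l\}$. By (11), $B$ occurs on $X$ with probability tending to one. If the two states agree at time $T$, they agree at all later times, and so do the actions of the test. Therefore
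$$\liminf\Pr(B\text{ occurs on }Y)>0.\tag{14}$$

Now take $|k-\pi b|\le b^{2/3}$ and $t_0=b_0+k+1$. Since $B\subset\{N\ge t_0,\ \nu=l\}$, constraint (2) gives $\mathbf P^j_{t_0}(B)\le\beta$. The log-likelihood ratio between $\mathbf Q_k$ and $\mathbf P^j_{t_0}$ satisfies
$$\begin{aligned}\Lambda_{n'}&=b_0\rho_{l,0}+kD(Q\|P_0)+(b-k)D(R\|P_j)+(n'-b_1)\rho+o_P(n)\\&=n'\rho-\Delta b+o_P(n)\\&\le L-\tfrac34\Delta b+o_P(n).\end{aligned}$$
By (10) with $x=L-\Delta b/2$, we get $\mathbf Q_k(B)\to0$ uniformly over these $k$. Since $\Pr(|\kappa-\pi b|\le b^{2/3})\to1$, this contradicts (14). ∎

**Lemma 2:** Let $X,Y$ be as in Lemma 1, and let $f$ be a score with $E_lf\le0$. Put $H=\max\{g^X_{b_1}(f),g^Y_{b_1}(f)\}$. Suppose that $H=O_P(b)$ if $E_lf<0$, and that $H=O_P(\sqrt b)$ if $E_lf=0$. Then
$$\lim_{\Gamma\to\infty}\liminf_{b\to\infty}\Pr\big(g^X_{\Gamma b}(f)=g^Y_{\Gamma b}(f)\big)=1.$$

*Proof:* The case $f=0$ is trivial. By (4), the two recursions have merged by any time $t$ at which $S_{b_1+1}^t(f)\le-H$. Let $V=-\min_{b_1\le t\le\Gamma b}S^t_{b_1+1}(f)$.

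If $E_lf<0$, then $V/b\to(\Gamma-1-\eta)|E_lf|$ in probability. If $E_lf=0$, Donsker's theorem shows that $V/\sqrt b$ converges in law to the modulus of a centered normal variable with variance $(\Gamma-1-\eta)E_lf^2$. In both cases $\liminf_b\Pr(V\ge H)\to1$ as $\Gamma\to\infty$. ∎

*Proof of iii):* Suppose that all scores have nonpositive mean under both $P_0$ and $P_l$. Take $\eta=0$, $\pi=1$, and $Q=R=P_0$, so that $\Delta=\rho$. Obtain $Y$ by replacing $X_1,\dots,X_b$ with independent $P_0$ observations.

By (4) and Kolmogorov's maximal inequality, both states at time $b$ are $O_P(\sqrt b)$. Applying Lemma 2 to each score gives (13) for large $\Gamma$. This contradicts Lemma 1.

*Proof of i):* Let $\mathcal Q$ be the set of laws $Q$ with bounded density $q=dQ/dP_l$. Put
$$J(Q)=D(Q\|P_l)+E_Qz_{j,0}.$$
We claim that
$$J(Q)\ge0\quad\text{whenever }Q\in\mathcal Q\text{ and }E_Qf_a\ge0\text{ for all }a\in A_l.\tag{15}$$

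Suppose that $Q$ violates (15). For small $\pi>0$, $R=(P_l-\pi Q)/(1-\pi)$ is a law in $\mathcal Q$. Since both densities are bounded, the divergences in Lemma 1 are finite and all scores are square integrable under $Q$ and $R$. Using $z_{l,0}-z_{l,j}=z_{j,0}$, we find
$$\pi D(Q\|P_0)+(1-\pi)D(R\|P_j)=\rho+\pi J(Q)+(1-\pi)D(R\|P_l).$$
Moreover, $D(R\|P_l)\le\pi^2(1-\pi)^{-2}E_l(q-1)^2$. We can therefore fix a small $\pi$, and then a small $\eta>0$, so that (12) holds.

Mark each $X_t$ with $b_0<t\le b_1$ independently with probability $\pi q(X_t)$. Let $\kappa$ be the number of marks. Given the marks, the observations are independent, the marked ones have law $Q$, and the unmarked ones in this block have law $R$. Obtain $Y$ by moving the marked observations to the front of the block, keeping the order within each group. Then $X,\kappa,Y$ are as in Lemma 1.

Fix a score $f$ of the bank and put $e=E_lf$. The partial sums $S_1^t(f)$ of $X$ and $Y$ coincide for $t\le b_0$ and for $t\ge b_1$.

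If $e<0$, both values of $g_{b_1}(f)$ are at most $\sum_{t\le b_1}|f(X_t)|=O_P(b)$. Hence Lemma 2 applies.

If $e\ge0$, then $E_Qf\ge0$. Given $\kappa$, the mean of the partial sum of $Y$ is piecewise linear on $[b_0,b_1]$. It equals $b_0e$ at $b_0$, is at least $b_0e$ at $b_0+\kappa$, and equals $b_1e+O_P(\sqrt b)$ at $b_1$. Kolmogorov's inequality now gives
$$\min_{b_0\le t\le b_1}S_1^t(f)\ge b_0e-O_P(\sqrt b)$$
for $Y$, and the same bound holds for $X$. There are two cases.

- If $e>0$, both minima are positive with probability tending to one. The block then does not affect the minimum in (4), so the two recursions agree at all times $t\ge b_1$.
- If $e=0$, then (4) shows that both values of $g_{b_1}(f)$ are $O_P(\sqrt b)$. Hence Lemma 2 applies.

A union bound over the scores gives (13) for large $\Gamma$. This contradicts Lemma 1 and proves (15).

We now dualize. For $y\in\mathbb R^{A_l}$ put
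$$\Psi(y)=\inf\{J(Q):Q\in\mathcal Q,\ E_Qf_a=y_a\text{ for all }a\in A_l\}.$$
This function is convex, and by (15) it is nonnegative on the orthant $y\ge0$.

The point $y^0=(E_lf_a)_{a\in A_l}$ lies in the orthant. It also lies in the relative interior of the domain of $\Psi$. To see this, consider the linear space of vectors $(E_l[uf_a])_{a\in A_l}$, where $u$ is bounded and $E_lu=0$. The domain is contained in the translate of this space by $y^0$. Choosing a finite basis and using densities $1+u$ with small $u$ shows that the domain contains a neighborhood of $y^0$ in that translate.

Since $\Psi(y^0)$ is finite, $\Psi$ is proper. We use the polyhedral case of Fenchel's duality theorem [14, Th. 31.1]: if the relative interior of the domain of a proper convex function meets the orthant, then
$$\inf_{y\ge0}\Psi(y)=\max_{\mu\ge0}\inf_y\{\Psi(y)-\mu^Ty\}.$$
Hence there is $\mu\ge0$ such that $w=\sum_{a\in A_l}\mu_af_a-z_{j,0}$ satisfies
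$$D(Q\|P_l)\ge E_Qw\quad\text{for all }Q\in\mathcal Q.$$
If $A_l$ is empty, this is (15) itself.

Taking $q$ proportional to $e^w1\{|w|\le c\}$ gives $E_l[e^w;|w|\le c]\le1$. Letting $c\to\infty$ gives $E_le^w\le1$, which is (5).

*Proof of ii):* Here $E_lz_{j,0}=\rho_{l,0}-\rho_{l,j}=0$. Thus $E_lw=\sum_{a\in A_l}\mu_aE_lf_a\ge0$, and
$$1\ge E_le^w\ge1+E_lw\ge1.$$
Equality forces $w=0$ almost everywhere and $\mu_aE_lf_a=0$ for every $a\in A_l$. ∎

## APPENDIX II
## PROOF OF THEOREM 2

Write $h=h_{\rm i}\le h_{\rm d}$ and let $h$ be large. Constants $C$ depend only on the family, the bank, and the coefficients.

*1) A pathwise inequality.* Suppose that $G_t(l,j)>0$. Then $g_t(f_*)>0$, so $g_t(f_*)=S_s^t(f_*)$ for some $s\le t$. For every $u$ with $s\le u\le t$,
$$S_s^{u-1}(f_*)\ge0,\qquad S_s^{u-1}(U)+S_u^t(W)\ge G_t(l,j).\tag{16}$$
The first inequality holds because $s$ is a maximizer in (4). For the second, its left side equals
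$$\lambda S_s^t(f_*)-\sum_a\alpha_aS_s^t(f_a)-\sum_a\mu_aS_u^t(f_a),$$
and both $S_s^t(f_a)$ and $S_u^t(f_a)$ are at most $g_t(f_a)$.

*2) Conditioning on no false alarm.* By stability there is $r\in(0,1)$ such that every score $f$ of the bank satisfies
$$\mathbf P_0\big(S_1^k(f)\ge0\big)\le r^k,\qquad\mathbf E_0\big[S_1^k(f)^+\big]\le Cr^k.$$
Splitting the following sum at $k=\lceil h/\log r^{-1}\rceil$ gives
$$\sum_{k\ge1}e^{k/h}\min(r^k,e^{-h})\le Che^{-h}.\tag{17}$$

Put $y_t=\mathbf P_0(N>t)$. We show that $y_t\ge e^{-1/h}y_{t-1}$ for all $t\ge1$, by an induction of the kind used for the Lovász local lemma.

Suppose that $N=t$. Apply step 1 to the pair $(\nu,0)$ with $u=s$. For some $k\le t$, the last $k$ observations then have a nonnegative $f_*$-sum and a $W$-sum of at least $h$. For a fixed decision and fixed $k$, this event is independent of $\{N>t-k\}$ and has probability at most $\min(r^k,e^{-h})$. By the induction hypothesis and (17),
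$$y_{t-1}-y_t\le K\sum_{k=1}^ty_{t-k}\min(r^k,e^{-h})\le Che^{-h}y_{t-1}\le(1-e^{-1/h})y_{t-1}.$$
This completes the induction.

Let $1\le k<t_0$, and let $V\ge0$ depend only on the observations from time $t_0-k$ onward. Since $V$ is independent of $\{N\ge t_0-k\}$,
$$\mathbf E^j_{t_0}(V\mid N\ge t_0)\le\frac{y_{t_0-k-1}}{y_{t_0-1}}\,\mathbf E^j_{t_0}V\le e^{k/h}\,\mathbf E^j_{t_0}V.\tag{18}$$

*3) Delay.* Work under $\mathbf P^l_{t_0}$ and put $H_0=\sum_ag_{t_0-1}(f_a)$. By (4),
$$H_0\le\sum_a\sum_{k=1}^{t_0-1}S_{t_0-k}^{t_0-1}(f_a)^+.$$
Hence (18) gives $\mathbf E^l_{t_0}(H_0\mid N\ge t_0)\le C$.

For $\varepsilon>0$ put
$$H_1=\max_a\sup_{k\ge0}\Big\{\big|S_{t_0}^{t_0+k-1}(f_a)-kE_lf_a\big|-\varepsilon k\Big\}.$$
The supremum of a random walk with negative drift and finite variance has finite mean [15]. So $H_1$ has a finite mean that does not depend on $t_0$ or on the thresholds. It is also independent of $\{N\ge t_0\}$.

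At time $t=t_0+k-1$, formula (4) gives
$$\big|g_t(f_a)-k(E_lf_a)^+\big|\le H_0+2H_1+2\varepsilon k.$$
Thus $G_t(l,j)\ge k(v_{l,j}-C\varepsilon)-C(H_0+H_1)$ for all $j\ne l$. For small $\varepsilon$, on $\{N\ge t_0\}$,
$$N-t_0+1\le\max\left\{\frac{h_{\rm d}}{\rho_{\rm d}-C\varepsilon},\frac{h}{\rho^*-C\varepsilon}\right\}+C(1+H_0+H_1).$$
Take conditional expectations and recall that $\varepsilon$ is arbitrary. For the thresholds (9) we obtain
$$\bar\tau\lesssim\max(h_{\rm d}/\rho_{\rm d},\,h/\rho^*)\lesssim n(\gamma,\beta).$$
The last step uses $\log\gamma\gtrsim\log\beta^{-1}$.

*4) False alarms.* Apply (16) to the pair $(l,0)$ with $u=s$. It shows that $\{\nu=l\}$ is contained in the union over $s\ge1$ of the events
$$\Big\{N\ge s,\ \sup_{t\ge s}S_s^t(W)\ge h_{\rm d}\Big\}.$$
Independence and Ville's inequality for nonnegative supermartingales give $\mathbf P_0(\nu=l)\le e^{-h_{\rm d}}\mathbf E_0N$. If $\mathbf E_0N=\infty$, there is nothing to prove. Otherwise, by Wald's identity, the mean time to the first false alarm of type $l$ is $\mathbf E_0N/\mathbf P_0(\nu=l)\ge e^{h_{\rm d}}\ge\gamma$.

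*5) False isolations.* Work under $\mathbf P^j_{t_0}$. On $\{N\ge t_0,\ \nu=l\}$, apply (16) to the pair $(l,j)$ at time $t=N$.

If $s\ge t_0$, take $u=s$. Then $N\ge s$ and $\sup_{t\ge s}S_s^t(W)\ge h$. The conditional probabilities of these events sum to at most $e^{-h}\bar\tau$. For $t_0=1$ this is the only case, and it does not use (8).

If $s=t_0-k$ with $k\ge1$, take $u=t_0$. Then
$$S_s^{t_0-1}(f_*)\ge0,\qquad S_s^{t_0-1}(U)+\sup_{t\ge t_0}S_{t_0}^t(W)\ge h.$$
By stability, (8), and Ville's inequality, this event has probability at most $\min(r^k,e^{-h})$. Using (18) and (17), we conclude that
$$\mathbf P^j_{t_0}(\nu=l\mid N\ge t_0)\le e^{-h}(\bar\tau+Ch).$$
By (9) and step 3, the right side is $O(\beta/n(\gamma,\beta))$. It is therefore at most $\beta$ for small $\beta$. ∎

## APPENDIX III
## PROOF OF THEOREM 3

Let $\rho$ be the common value. For $l,j\ge1$,
$$E_lz_{j,0}=\rho_{l,0}-\rho_{l,j}=\rho\,1\{l=j\}.\tag{19}$$
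Hence $z_{1,0},\dots,z_{K-1,0}$ are linearly independent.

Every pair is tight and has $\rho_{l,j}=\rho_{l,0}$. Since $K\ge3$, Theorem 1 ii) places every $z_{j,0}$ in the span of an optimal bank. Thus $m^*\ge K-1$, and Theorem 2 gives equality.

An optimal bank of size $K-1$ is then a basis of the span of the $z_{j,0}$. Fix $j$. The expansion of $z_{j,0}$ in this basis is unique, so Theorem 1 ii) gives the same expansion for every $l\ne0,j$. A score $f_a$ with a positive coefficient in it therefore has $E_lf_a=0$ for all $l\ne0,j$. By (19), $f_a$ is a multiple of $z_{j,0}$, and uniqueness of the expansion makes the multiple positive.

Conversely, positive factors do not affect optimality, since $g_t(cf)=cg_t(f)$ for $c>0$. ∎

## APPENDIX IV
## PROOF OF THEOREM 4

We may take $\theta_0=0$. An affine score $f$ has $E_lf=f(\theta_l)$, and it is stable if $f(0)<0$.

*Part a).* Choose a vector $v$ with $|v^T\theta_l|>1$ for all $l\ge1$. Put $\phi^\pm(x)=\pm v^Tx-1$. For each sign, choose a basis $\phi_0^\pm,\dots,\phi_d^\pm$ of the affine functions whose average is $\phi^\pm$. Take its elements so close to $\phi^\pm$ that they are negative at $0$ and positive at every $\theta_l$ where $\phi^\pm$ is positive. Together with $\phi^+$ and $\phi^-$, these form a bank of $2d+4$ stable scores.

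Given $(l,j)$, choose the sign for which $\phi^\pm(\theta_l)>0$ and omit it from the notation. Expand $z_{l,j}=\sum_ac_a\phi_a$. Since $E_lz_{l,j}>0$, we have $c=\max_ac_a>0$. Then
$$W=z_{l,j}=c(d+1)\phi-\sum_a(c-c_a)\phi_a$$
has the form (6), with $E_je^W=1$ and $v_{l,j}=\rho_{l,j}$. The first part of Theorem 2 applies.

*Part b).* We start from the classical greedy spherical code [16]. Take a maximal set of unit vectors $u_1,\dots,u_M$ with pairwise distances greater than $1$. The closed caps of angular radius $\pi/3$ around them cover the sphere. Each cap has smaller area than the hemisphere of radius $\sqrt3/2$ on the same rim. Hence
$$M\ge2(2/\sqrt3)^{d-1}\ge(4/3)^{d/2}.$$
Perturb the points slightly on the sphere, keeping the distances greater than $1$, so that the $M(d-1)$ numbers formed by their first $d-1$ coordinates are algebraically independent over $\mathbb Q$. This is possible because algebraically dependent tuples form a null set.

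Take the means $0$, $u_i$, and $2u_i$, for $1\le i\le M$. All their distances are at least $1$, and $\rho^*=1/2$. The pair $\theta_l=u_i$, $\theta_j=2u_i$ is tight, with $\rho_{l,j}=\rho_{l,0}$ and $z_{j,0}=2(u_i^Tx-1)$.

Let $F$ be an optimal bank of size $m$. Let $V_i$ be the space of affine functions lying in the span of those scores that have zero mean under $\mathcal N(u_i,I)$. Every function in $V_i$ vanishes at $u_i$. By Theorem 1 ii), $V_i$ contains $u_i^Tx-1$. So the common zero set of $V_i$ contains $u_i$ and lies in the hyperplane tangent to the sphere at $u_i$. It follows that $u_i$ is the point of this zero set nearest to the origin.

We finish with a transcendence degree argument, an idea used in [17] for extended formulations of polygons. Suppose that the $m+d+1$ functions $f_1,\dots,f_m,1,x_1,\dots,x_d$ span a space of dimension $p$. Choose a basis among them. Let $\mathbb F$ be the field generated over $\mathbb Q$ by the coordinates of the remaining functions in this basis. The number of these coordinates is
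$$p(m+d+1-p)\le(m+d+1)^2/4.$$

The linear relations among any subset of the listed functions are the solutions of a linear system over $\mathbb F$. Thus $V_i$ is spanned by affine functions with coefficients in $\mathbb F$. Its zero set has the form $\{x:Bx=c\}$, where $B$ has full row rank and $B,c$ have entries in $\mathbb F$. Hence
$$u_i=B^T(BB^T)^{-1}c\in\mathbb F^d.$$
A field generated over $\mathbb Q$ by $k$ numbers contains at most $k$ algebraically independent numbers. Therefore $M(d-1)\le(m+d+1)^2/4$, which is the first bound.

If the scores are affine, scale each nonzero score so that one of its coefficients is $\pm1$. Let $\mathbb F$ be generated by the other coefficients, of which there are at most $md$. The same argument gives $M(d-1)\le md$. ∎

## APPENDIX V
## PROOF OF THEOREM 5

Put $\omega=\sigma^{-2}$. Then $\rho^*=\rho_{\rm d}=\omega/2$, and every pair $(l,l+1)$ with $1\le l\le K-2$ is tight. We have
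$$z_{l,l-1}=\omega\big(x-l+\tfrac12\big),\qquad z_{l,l+1}=\omega\big(l+\tfrac12-x\big),$$
and, for real $a,b$,
$$E_je^{\omega(ax+b)}=e^{\omega(a^2/2+aj+b)}.\tag{20}$$

Define $k_1=1$ and $k_{i+1}=\lfloor(k_i+1)^2/2\rfloor$. All $K_m$ are odd, and induction gives $k_m=K_m-1$ for $m\ge2$. Let $s$ be the largest index with $k_s\le K-2$. Then
$$s+1=\min\{m\ge2:K_m\ge K\}.$$
Since $K_m^2/2\le K_{m+1}\le K_m^2$, we have $s=\log_2\log K+O(1)$.

In all the constructions we take $W=z_{l,l-1}$ for $j<l$ and $W=z_{l,l+1}$ for $j>l$. By (20), $E_je^W\le1$. Every score used for the pair $(l,j)$ will have nonnegative mean under $P_l$, so $v_{l,j}=E_lW=\omega/2$. It remains to verify (6) and, for b) and c), condition (8).

*Part a).* Use the stable scores $\phi=x-\frac12$ and $\psi=x-1$. They satisfy
$$x-c=(2c-1)\psi-(2c-2)\phi.\tag{21}$$
So $x-c$ has exactly one positive coefficient when $c=\frac12$ or $c\ge1$, and $c-x$ has exactly one when $c>1$. This covers every $W$ and proves a).

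For $j<l$, the choice $U=W$ also satisfies (8), by (20). Only the pairs with $j>l$ need further scores.

*Upper bound in b).* Use the $s+1$ stable scores $\phi,\ x-k_1,\dots,x-k_s$, where $x-k_1=\psi$. Given $l\le K-2$, choose $i\le s$ with $k_i\le l<k_{i+1}$ and write $k=k_i$. Put
$$U=z_{l,l+1}+\omega(k+1)(x-k)=\omega k(x-c),\qquad c=k+1-\frac{l+1/2}{k}.$$
Since $l+1\le(k+1)^2/2$, we have $c\ge k/2$. Hence $E_0e^U\le1$ by (20).

If $k=1$, then $l=1$ and $c=\frac12$. Otherwise $c\ge1$. In both cases (21) expresses $U$ in the form (6), and $W=U-\omega(k+1)(x-k)$. Theorem 2 applies.

*Lower bounds in b) and c).* Let $F$ be an optimal bank of size $m$. Let $2\le i\le s$ and $l=k_i$. By Theorem 1 i), some nonnegative combination $f$ of the scores indexed by $A_l$ satisfies $E_0e^{z_{l,l+1}+f}\le1$.

For an integer $1\le k\le k_{i-1}$, this says that $E_ke^{z_{l,l+1}+f-z_{k,0}}\le1$. Jensen's inequality gives
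$$E_kf\le\rho_{k,0}-E_kz_{l,l+1}=\frac\omega2\big[(k+1)^2-2k_i-2\big]<0.$$
Hence, for each such $k$, some score satisfies
$$E_kf_a<0\le E_{k_i}f_a.\tag{22}$$
The sets $A_{k_1},\dots,A_{k_s}$ are therefore distinct. So $2^m\ge s$, which is the lower bound in c).

Now suppose that the scores are affine. By (22), for each $2\le i\le s$ the bank contains an increasing score whose zero lies in $(k_{i-1},k_i]$. Theorem 1 ii) for the pair $(1,2)$ shows that it also contains a positive multiple of $x-1$. These $s$ scores are distinct, and none has positive mean under $P_0$ or $P_1$. Theorem 1 iii) for the pair $(1,2)$ requires one more score. Thus $m\ge s+1$.

*Upper bound in c).* Let $K$ be large. Put $c_i=2^{(3/2)^i}$ and $I_i=[c_i/2,\,2c_{i+1}]$. Let $q$ be the least positive integer with $c_{2^q}\ge K$, so that $q=O(\log\log\log K)$. Let $i_0$ be the least index with $c_{i_0}\ge q$. Then $c_{i_0}\le q^{3/2}$, and the construction in b) handles all $l<c_{i_0}$ with $O(\log\log q)$ scores, including $\phi$ and $\psi$.

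Consider the indices $i_0\le i<2^q$. Intervals $I_i$ with distinct indices of the same parity are disjoint. For each parity, each of the $q$ binary positions, and each digit, let $B$ be the union of the intervals whose index has that parity and has that digit in that position. For each of these $4q$ sets, add the two scores
$$\chi_B=1_B-1+\frac1{2q},\qquad\phi_B=\phi-\frac14\chi_B.$$
The score $\chi_B$ is bounded and has negative mean under $P_0$, so it is stable. Since $|\phi_B-\phi|\le\frac14$, the score $\phi_B$ is stable and has positive mean under every $P_l$ with $l\ge1$.

Let $c_i\le l<c_{i+1}$, and consider the $q$ sets $B$ that match the index $i$. Their intersection is $I_i$. By Chebyshev's inequality,
$$P_l(X\notin I_i)\le4\sigma^2/q^2\le1/(2q),$$
so $E_l\chi_B\ge0$ for each of these sets. The sum $\chi$ of their scores $\chi_B$ equals $\frac12$ on $I_i$ and is at most $-\frac12$ elsewhere.

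Put $\mu=2\omega(l+1)+2$ and $U=z_{l,l+1}+\mu\chi$. We have $E_0e^{z_{l,l+1}}=e^{\omega(l+1)}$, and $z_{l,l+1}\le\omega(l+1)$ on $I_i$. Since $P_0(I_i)\le e^{-\omega c_i^2/8}$,
$$E_0e^U\le e^{-1}+\exp\Big\{2\omega\big(c_i^{3/2}+1\big)+1-\frac{\omega c_i^2}{8}\Big\}\le1$$
for large $q$.

Finally, $z_{l,l+1}=\omega[(2l-1)\phi-2l\psi]$ and $\chi_B=4\phi-4\phi_B$. Hence $U$ and $W=U-\mu\chi$ have the form (6) with leading score $\phi$. By Theorem 2, $m^*\le8q+O(\log\log q)$. ∎
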